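\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Xx}{\mathcal X}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Mm}{\mathcal M}
\newcommand{\Pp}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\mix}{\mathrm{mix}}
\DeclareMathOperator{\err}{err}
\newcommand{\step}[2]{\par\smallskip\underline{Step #1.} {\it #2}}

\begin{document}
\title[Consistency of the $V$-matrix estimator]{The $V$-matrix estimator with a fixed Gaussian or Sobolev kernel is not universally consistent in dimension at least two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
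Vapnik and Izmailov proposed to estimate a conditional expectation by regularizing an integral equation between distribution functions. L\^e proved a consistency theorem for this estimator when the conditional expectation lies in the reproducing kernel Hilbert space. We show that on $[0,1]^d$, $d\ge2$, with any fixed Gaussian or isotropic Sobolev kernel, the estimator is not universally consistent, even if the best regularization parameter is chosen for each sample. For the same kernels, input densities bounded above and below, and parameters with $\gamma_m\to0$ and $m\gamma_m\to\infty$, we find the exact smoothness that guarantees consistency: $d-1$ derivatives for the Gaussian kernel and $s(d-1)/(s+d)$ for a Sobolev kernel of order $s$. With these parameters and the kernel $\exp(-\|x-x'\|_1)$, the estimator is consistent for all distributions with square integrable labels.
\end{abstract}
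\maketitle

\section{Introduction}\label{sec:intro}

Let $\Xx\subset\R^d$ be a compact set in the interior of a rectangle $Q=\prod_l[\alpha_l,\beta_l]$, and let $\nu$ be the uniform probability measure on $Q$. For a finite signed measure $\lambda$ on $\Xx$ put
\[
\|\lambda\|_V^2\coloneqq\int_Q\lambda\{x:x\le a\}^2\,d\nu(a)=\iint V\,d\lambda\,d\lambda,
\]
where $x\le a$ is meant coordinatewise and $V(x,x')\coloneqq\prod_l\frac{\beta_l-\max(x_l,x_l')}{\beta_l-\alpha_l}$.

Let $\mu$ be a probability measure on $\Xx\times\R$, always with $\int y^2d\mu<\infty$. Denote its first marginal by $\mu_\Xx$, and put $r(x)\coloneqq\E(Y|X=x)$. The sample $S_m$ consists of the first $m$ terms of an i.i.d.\ sequence $(X_i,Y_i)$ with law $\mu$. Let $K$ be a Mercer kernel on $\Xx$ with reproducing kernel Hilbert space (RKHS) $(\Hh_K,\|\cdot\|_K)$. For $\gamma>0$, the \emph{$V$-matrix estimator} $f_{S_m,\gamma}$ of $r$ is the minimizer over $\Hh_K$ of
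\begin{equation}\label{eq:est}
\Big\|\frac1m\sum_{i=1}^m\big(f(X_i)-Y_i\big)\delta_{X_i}\Big\|_V^2+\gamma\|f\|_K^2 .
\end{equation}
This is the functional of \cite[(3.14)]{Le2026}, with our label in the role of $g(y)$. Replacing the matrix $(V(X_i,X_j))$ by a multiple of the identity gives regularized least squares.

Vapnik and Izmailov \cite{VI2015,VI2019} derived the $V$-matrix from the theory of stochastic ill-posed problems \cite[Chapter 7]{Vapnik1998}. They put it forward as an improvement on least squares, because it takes the mutual positions of the observations into account. L\^e \cite[Theorem 3.3]{Le2026} proved that $f_{S_m,\gamma_m}\to r$ in $\Hh_K$, in probability, for smooth kernels, marginals of full support and suitable $\gamma_m$, provided that $r\in\Hh_K$. For the Gaussian kernel this hypothesis forces $r$ to be analytic. Regularized least squares needs no such hypothesis. If $K$ is \emph{universal}, that is, $\Hh_K$ is dense in $C(\Xx)$, and the parameter decreases slowly, then it converges to $r$ for every $\mu$ \cite[Theorem 12]{CS2007}. It is thus universally consistent in the sense of Stone \cite{Stone1977}.

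We ask whether the $V$-matrix estimator has this property. We measure its error by
\[
D(f)\coloneqq\int_\Xx\min\{\tfrac12,|f-r|\}\,d\mu_\Xx ,
\]
so that our negative results exclude even convergence in measure. For labels in $\{0,1\}$, we write $\err(f)$ for the probability of error of the classifier $1_{\{f\ge1/2\}}$. The Bayes error is $\err(r)$. A kernel on $[0,1]^d$ is \emph{Gaussian} if it equals $\exp(-|x-x'|^2/2\sigma^2)$ for a fixed $\sigma>0$. It is \emph{Sobolev of order $s>d/2$} if $\Hh_K=H^s((0,1)^d)$ with equivalent norms; the radial Laplace and Mat\'ern kernels are examples. Parameters $\gamma_m$, which may depend on the sample, are \emph{admissible} if $\gamma_m\to0$ and $m\gamma_m\to\infty$ in probability. All sequences allowed in \cite[(3.15)]{Le2026} are admissible.

Our main result is Theorem \ref{thm:main}. For $d\ge2$ and any Gaussian or Sobolev kernel, it gives an explicit distribution with binary labels for which
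\[
\limsup_{m\to\infty}\ \inf_{\gamma>0}D(f_{S_m,\gamma})>0\qquad\text{almost surely.}
\]
Hence no rule for choosing $\gamma$ makes the estimator universally consistent. The cause is that residuals of opposite signs at nearby points cancel in the norm $\|\cdot\|_V$. When it costs less in $\Hh_K$ to cancel an error than to remove it, the minimizer of \eqref{eq:est} keeps the error.

Section \ref{sec:V} collects properties of $\|\cdot\|_V$ and shows that a kernel matched to $V$ gives universal consistency for admissible parameters (Theorem \ref{thm:matched}). Section \ref{sec:fail} contains the main result. It is preceded by a simpler one for all smooth universal kernels on manifolds of dimension at least two and deterministic $\gamma_m\to0$ (Theorem \ref{thm:smooth}). Section \ref{sec:threshold} finds the exact smoothness of $r$ that guarantees consistency for Gaussian and Sobolev kernels, admissible parameters and densities bounded above and below (Theorem \ref{thm:threshold}). Related work and the limits of the results are discussed in Remarks \ref{rem:VI}, \ref{rem:scope} and \ref{rem:other}. Appendix \ref{sec:app} proves an approximation lemma.

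The letters $C,c$ denote positive constants that may change from line to line. They never depend on $m$, $\gamma$ or the sample.

\section{The $V$-norm and a universally consistent kernel}\label{sec:V}

Fix a compact rectangle $R$ with nonempty interior and $\Xx\subset R\subset\operatorname{int}Q$. If $\Xx=[0,1]^d$, take $R=\Xx$. Let $H^1_\mix$ be the tensor product of the spaces $H^1$ on the sides of $R$. Its norm is given by
\[
\|\varphi\|_\mix^2=\sum_{u\subseteq\{1,\dots,d\}}\Big\|\Big(\prod_{l\in u}\partial_l\Big)\varphi\Big\|_{L^2(R)}^2 .
\]

\begin{lemma}\label{lem:V}
Let $\lambda$ be a finite signed measure on $\Xx$, and let $0<h\le1$.
\begin{enumerate}
\item The norm $\|\lambda\|_V$ is equivalent to $\sup\{\int\varphi\,d\lambda:\|\varphi\|_\mix\le1\}$.
\item We have $\|\lambda\|_V\le|\lambda|(\Xx)$. If $\lambda(\Xx)=0$ and the support of $\lambda$ has diameter at most $h$, then $\|\lambda\|_V\le C\sqrt h\,|\lambda|(\Xx)$.
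\item If the restriction of $\lambda$ to a slab $\{|x_l-z_l|<h\}$ is concentrated at $z$, then $|\lambda\{z\}|\le Ch^{-1/2}\|\lambda\|_V$. If this holds for the ball $\{|x-z|<h\}$ instead, then $|\lambda\{z\}|\le Ch^{-d/2}\|\lambda\|_V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The number $\|\lambda\|_V$ is the norm of $\lambda$ as a functional on the RKHS of $V$. On an interval $[a,b]$ with $b<\beta$, the kernel $\beta-\max(t,t')$ reproduces the squared norm $\varphi(b)^2/(\beta-b)+\int_a^b(\varphi')^2$, which is equivalent to that of $H^1$. Now take tensor products.

(2) We have $\|\delta_x\|_V\le1$. Moreover, $\|\delta_x-\delta_z\|_V^2$ is the $\nu$-measure of the symmetric difference of two orthants, which is at most $C|x-z|$. Integrate in $x$ with respect to $\lambda$, for a fixed $z$ in its support.

(3) Apply (1) to a bump function of width $h$ in the variable $x_l$, or in all variables.
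\end{proof}

For $f\in\Hh_K$ define
\[
\Phi_\gamma(f)\coloneqq\|(f-r)\mu_\Xx\|_V+\sqrt\gamma\,\|f\|_K .
\]
The next lemma uses the good event from the proof of \cite[Theorem 2.1]{Le2026}, but it does not require $r\in\Hh_K$.

\begin{lemma}\label{lem:transfer}
Let $\gamma=\gamma_m$ be admissible. With probability tending to one, the following holds. For every closed convex $\Mm\subset\Hh_K$ and every $g\in\Mm$, the minimizer $f$ of \eqref{eq:est} over $\Mm$ satisfies
\[
\Phi_\gamma(f)\le5\Phi_\gamma(g)+3\sqrt\gamma .
\]
\end{lemma}

\begin{proof}
The first term of \eqref{eq:est} is $\|A_mf-B_m\|^2_{L^2(\nu)}$, where
\[
A_mf=\frac1m\sum_if(X_i)1_{\{X_i\le\,\cdot\,\}},\qquad B_m=\frac1m\sum_iY_i1_{\{X_i\le\,\cdot\,\}} .
\]
Both $A_m$, as a Hilbert--Schmidt operator on $\Hh_K$, and $B_m$ are means of square integrable i.i.d.\ elements of a Hilbert space. Their variances are $O(1/m)$. So, with probability tending to one, both lie within $\sqrt\gamma/2$ of their expectations. On this event the functional $\hat\Phi(h)\coloneqq\|A_mh-B_m\|+\sqrt\gamma\|h\|_K$ satisfies $|\hat\Phi-\Phi_\gamma|\le(\Phi_\gamma+\sqrt\gamma)/2$. Minimality gives $\hat\Phi(f)\le\sqrt2\,\hat\Phi(g)$, and the assertion follows.
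\end{proof}

\begin{theorem}\label{thm:matched}
Let $\Xx=[0,1]^d$, and suppose that $\Hh_K=H^1_\mix$ with equivalent norms. This holds for $K=V$ and for $K(x,x')=\exp(-\|x-x'\|_1)$. Then for every $\mu$ and all admissible $\gamma_m$,
\[
\|f_{S_m,\gamma_m}-r\|_{L^2(\mu_\Xx)}\to0\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
Put $t=\sqrt{\gamma_m}$, and let $g_t$ minimize $\|g-r\|^2_{L^2(\mu_\Xx)}+t\|g\|_K^2$. The minimum tends to $0$ with $t$, since $\Hh_K$ is dense in $L^2(\mu_\Xx)$. The Euler equation reads $\int(r-g_t)\varphi\,d\mu_\Xx=t\langle g_t,\varphi\rangle_K$. By Lemma \ref{lem:V}(1), it gives $\Phi_{\gamma_m}(g_t)\le Ct\|g_t\|_K=o(\sqrt t)$. By Lemma \ref{lem:transfer}, the function $u=f_{S_m,\gamma_m}-g_t$ then satisfies $\|u\mu_\Xx\|_V+t\|u\|_K=o(\sqrt t)$ in probability. Applying Lemma \ref{lem:V}(1) again, we get
\[
\int u^2d\mu_\Xx\le C\|u\mu_\Xx\|_V\|u\|_K\to0 .\qedhere
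\]
\end{proof}

\section{Failure of universal consistency}\label{sec:fail}

Let $\mu_m$ be the empirical measure of $X_1,\dots,X_m$. For $y\in\R^m$, let $f_\gamma[y]$ and $J_\gamma[y]$ be the minimizer and the minimum of \eqref{eq:est} with $y$ in place of $Y=(Y_i)$. The map $f_\gamma[\cdot]$ is linear, and $J_\gamma[\cdot]^{1/2}$ is a seminorm. Comparison with $f=0$ gives
\begin{equation}\label{eq:trivial}
\gamma\|f_\gamma[y]\|_K^2\le J_\gamma[y]\le\|y\|_2^2/m .
\end{equation}
If $\mathbf V$ and $\mathbf K$ are the Gram matrices of the inputs, then
\begin{equation}\label{eq:formula}
f_\gamma[y]=\sum_ic_iK(X_i,\cdot),\qquad (c_i)=(\mathbf{VK}+m^2\gamma)^{-1}\mathbf Vy .
\end{equation}
The inverse exists because $\mathbf{VK}$ has nonnegative eigenvalues. We call the measure $\frac1m\sum_i(f(X_i)-y_i)\delta_{X_i}$ the \emph{residual} of $f$.

The first theorem shows the mechanism in its simplest form. It is stated in the setting of \cite[Section 3]{Le2026}.

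\begin{theorem}\label{thm:smooth}
Let $\Xx\subset\R^d$ be a compact smooth submanifold of dimension at least $2$, and let $K$ be a smooth universal kernel. Let $\gamma_m\to0$ be deterministic, and let $0<\eps<1$. There are a distribution $\mu$ on $\Xx\times\{0,1\}$, with Bayes error $0$ and $\operatorname{supp}\mu_\Xx=\Xx$, and integers $m_k\to\infty$, such that almost surely
\[
\err(f_{S_{m_k},\gamma_{m_k}})\ge1-\eps\qquad\text{for all large }k.
\]
\end{theorem}

\begin{proof}
The space $\Hh_K$ embeds continuously in $C^2(\Xx)$ \cite[(3.2)]{Le2026}. The sets
\[
Z_n=\{z:|df(z)|\le n\|f\|_\infty\text{ for all }f\in\Hh_K\}
\]
are closed. None contains a ball, since by universality every continuous function would be Lipschitz on that ball. By Baire's theorem, some interior point $z$ lies in no $Z_n$. For a finite set $F$, the differential $df(z)$ is therefore not a linear function of $f|_F$. So some $g\in\Hh_K$ vanishes on $F$ and has $dg(z)\ne0$.

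We give $z$ the label $1$ and all other points the label $0$. At stage $k$ we choose $m_k$ and place four atoms of mass $w_k$, where $w_1=\eps/8$ and $w_{k+1}=2^{-k-3}w_k/m_k$. The remaining mass, at least $1-\eps$, is placed at $z$. The first atom of stage $k$ is the $k$-th point of a dense sequence in $\Xx\setminus\{z\}$. Let $F$ consist of this point, $z$ and all earlier atoms, and take $g$ as above. Since $\dim\Xx\ge2$, there are regular smooth curves $u(t)$ and $v(t)$ starting at $z$ with $g(u(t))=0$ and $g(v(t))=t$. The other three atoms are
\[
u(\eta),\quad u(2\eta),\quad v(\theta),\qquad\text{where }\ \eta=\gamma^{1/5},\quad\theta=\gamma^{1/3},\quad\gamma=\gamma_{m_k}.
\]

Take $m=m_k$ large. With probability at least $1-2^{1-k}$, the sample contains no atom of a later stage and gives these three atoms empirical masses at least $w_k/2$. On this event, a multiple of $g$ of norm at most $C_k/\theta$ has residual $\mu_m\{z\}(\delta_{v(\theta)}-\delta_z)$. Here $C_k$ does not depend on $m_k$. Hence
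\[
J_\gamma[Y]\le C_k(\theta+\gamma\theta^{-2})=2C_k\gamma^{1/3}.
\]
Choose $l$ with $u_l'(0)\ne0$. Since $\theta=o(\eta)$, each of $u(\eta)$ and $u(2\eta)$ is the only sampled atom in an $x_l$-slab of width comparable to $\eta$ about it. Taylor's formula and Lemma \ref{lem:V}(3) give, for $f=f_{S_m,\gamma}$,
\begin{align*}
|f(z)|&\le2|f(u(\eta))|+|f(u(2\eta))|+C_k\eta^2\|f\|_K\\
&\le C_k(\eta^{-1/2}+\eta^2\gamma^{-1/2})\gamma^{1/6}=2C_k\gamma^{1/15}.
\end{align*}
We take $m_k$ so large that this is less than $1/2$. Then $z$ is misclassified, and the Borel--Cantelli lemma finishes the proof.
\end{proof}

This distribution depends on the sequence $\gamma_m$. It leaves open whether the estimator could be saved by choosing $\gamma$ from the data. The main theorem rules this out for the standard kernels.

\begin{theorem}\label{thm:main}
Let $\Xx=[0,1]^d$ with $d\ge2$, let $K$ be a Gaussian or Sobolev kernel, and let $0<\eps<1$. There are a distribution $\mu$ on $\Xx\times\{0,1\}$, with Bayes error $\eps/4$, and constants $c,\gamma_0>0$, such that the following statements hold almost surely.
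\begin{enumerate}
\item We have
\[
\inf_{\gamma>0}D(f_{S_m,\gamma})\ge c
\]
for all large $m$ if $K$ is Sobolev, and for all large $m$ in a fixed infinite set of integers if $K$ is Gaussian.
\item For every $q>0$ and all large $m$, we have $\err(f_{S_m,\gamma})\ge1-\eps$ for all $\gamma\in[m^{-q},\gamma_0]$.
\end{enumerate}
For given $d$ and $\eps$, one distribution serves all Gaussian kernels, and one serves all Sobolev kernels.
\end{theorem}

We use some standard norm estimates. For the Gaussian kernel put $G(x)=\exp(-|x|^2/2\sigma^2)$. The functions $x^\alpha G/(\sigma^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\Hh_K$ \cite[Section 4.4]{SC2008}. Let $|P|_1$ be the sum of the absolute values of the coefficients of a polynomial $P$; this norm is submultiplicative. For $n\ge1$, $\deg P\le n$ and unit vectors $v$,
\begin{equation}\label{eq:gauss}
\|PG\|_K\le C^n\sqrt{n!}\,|P|_1,\qquad\|\partial_v^nf\|_\infty\le C^n\sqrt{n!}\,\|f\|_K .
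\end{equation}
The second bound follows by differentiating the reproducing formula.

For a Sobolev kernel put $\tau=s-d/2$. Fix a smooth $\psi\ge0$ supported in $\{|x|<1/4\}$ with $\psi(0)=1$. If the points $z_l$ are $h$-separated and $h\le1$, then
\begin{equation}\label{eq:bumps}
\Big\|\sum_lc_l\psi\big((\cdot-z_l)/h\big)\Big\|_K^2\le Ch^{-2\tau}\sum_lc_l^2 .
\end{equation}
For integer orders this follows by scaling, and for the others by interpolation.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We build $\mu$ from two parts. A system of atoms defeats all but the smallest values of $\gamma$, and a region of pure noise defeats those.

\step{1}{The distribution.}
Let $e_1,e_2$ be the first two coordinate vectors. For $i\ge1$ put $\theta_i=2\cdot4^{-i^2}$ and
\[
u_i=4^{-i}e_1,\qquad v_i^1=\theta_ie_1,\qquad v_i^2=\theta_ie_2,\qquad v_i^3=\theta_i(e_1+e_2).
\]
Let $\mu_A$ be the probability measure that gives each of these four points a mass proportional to $i^{-3/2}$. Put $B=[3/4,1]^d$ and
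\[
\mu_\Xx=(1-\eps)\delta_0+\tfrac\eps2\mu_A+\tfrac\eps2\mu_B,
\]
where $\mu_B$ is a probability measure on $B$. The label is $1$ at the origin, $0$ at the atoms of $\mu_A$, and a fair coin on $B$.

For Sobolev kernels, $\mu_B$ is uniform on $B$. For Gaussian kernels put $n_0=1$, and for $k\ge1$ put
\[
n_k=2^{4^k},\qquad h_k=\exp(-n_k^{3/2}),\qquad\text{so that }\ h_{k+1}=\exp(-n_k^6).
\]
Let $W=\sum_kW_kh_k$, where the digits $W_k$ are independent and uniform on $\{0,\dots,n_k/n_{k-1}-1\}$. Let $W'$ be an independent copy of $W$, and let $\mu_B$ be the law of $(\frac34+W,\frac78+W',1,\dots,1)$. Fixing the first $k$ digits of $W$ and $W'$ splits the support into $n_k^2$ \emph{cells of level $k$} of equal mass. Each has diameter at most $h_{k+1}^{1/2}$. Any two are at least $h_k/2$ apart in the first or the second coordinate.

By the Chernoff bound and the Borel--Cantelli lemma, almost surely for all large $m$, every atom of $\mu_A$ with index $i\le m^{0.66}$ has empirical mass at least $ci^{-3/2}$. Indeed, its expected count is at least $cm^{0.01}$. We work on this event. The point $u_i$ is the only point of the support of $\mu_\Xx$ in the slab $|x_1-4^{-i}|<4^{-i}/2$. So, for label vectors $y$ that vanish at the atoms of $\mu_A$, Lemma \ref{lem:V}(3) gives
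\begin{equation}\label{eq:guide}
|f_\gamma[y](u_i)|\le Ci^{3/2}2^iJ_\gamma[y]^{1/2},\qquad i\le m^{0.66}.
\end{equation}
We say that $y$ is \emph{carried by $B$} if $y_i=0$ whenever $X_i\notin B$. Write $Y=Y^0+Y^B$, where $Y^0_i=1_{\{X_i=0\}}$ and $Y^B$ is carried by $B$. Throughout, $T=\log(1/\gamma)$.

\step{2}{Reduction to two assertions.}
In the Gaussian case put $\underline\gamma_m=\exp(-m^{1.3})$. In the Sobolev case put $\underline\gamma_m=m^{-q}$, where $q$ is any sufficiently large integer. We shall find $\gamma_0,c>0$, independent of $q$, such that almost surely for all large $m$ the following hold.
\begin{itemize}
\item[(I)] $f_{S_m,\gamma}(0)<1/2$ for all $\gamma\in[\underline\gamma_m,\gamma_0]$.
\item[(II)] There are a set $I\subset\{i:X_i\in B\}$ with $|I|\ge cm$ and disjoint sets $U_i\subset B$, $i\in I$, with $\mu_\Xx(U_i)\ge c/m$. They depend only on the inputs, and
\[
\sum_{i\in I}\sup_{U_i}|f_\gamma[y]-y_i|\le|I|/12
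\]
for all $\gamma\le\underline\gamma_m$ and all $y\in\{0,1\}^m$ supported in $I$.
\end{itemize}
In the Gaussian case, (II) is asserted only for $m=n_k^2$.

Assertion (I) gives part (2) of the theorem. It also bounds $D(f_{S_m,\gamma})$ from below for $\gamma\in[\underline\gamma_m,\gamma_0]$. For $\gamma\ge\gamma_0$, the functions $f=f_{S_m,\gamma}$ are equicontinuous by \eqref{eq:trivial}. So $|f(0)-f(u_i)|\le1/2$ for one fixed $i$. Then $|f-r|\ge1/4$ at $0$ or at $u_i$, and again $D(f)\ge c$. The remaining values of $\gamma$ are covered by the following lemma, together with the Borel--Cantelli lemma.

\begin{lemma}\label{lem:noise}
Condition on inputs that satisfy {\rm(II)}. With probability at least $1-4m^2e^{-|I|/18}$, we have $D(f_{S_m,\gamma})\ge c^2/24$ for all $\gamma\le\underline\gamma_m$, where $c$ is the constant in {\rm(II)}.
\end{lemma}

\begin{proof}
Condition also on the labels outside $I$, and let $Y^I$ be the part of $Y$ supported in $I$. Then $f_{S_m,\gamma}=f_\gamma[Y^I]+b_\gamma$ with a nonrandom function $b_\gamma$. Independently of the labels, draw points $Z_i$ from $\mu_\Xx$ conditioned on $U_i$.

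Fix $Z=(Z_i)$. By \eqref{eq:formula}, $b_\gamma(Z_i)$ is a rational function of $\gamma>0$, with positive denominator and numerator of degree less than $m$. Hence the vector $(1_{\{b_\gamma(Z_i)>0\}})_{i\in I}$ takes at most $2m^2$ values as $\gamma$ varies. By Hoeffding's inequality, outside an event of probability $2m^2e^{-|I|/18}$, each of these vectors agrees with $(Y_i)_{i\in I}$ in at least $|I|/3$ places. At such a place, $|Y_i+b_\gamma(Z_i)-\frac12|\ge\frac12$. Together with (II), this gives
\begin{equation}\label{eq:Z}
\sum_{i\in I}\min\{\tfrac12,|f_{S_m,\gamma}(Z_i)-\tfrac12|\}\ge\frac{|I|}6-\frac{|I|}{12}\qquad\text{for all }\gamma\le\underline\gamma_m .
\end{equation}
By Fubini's theorem and Markov's inequality, outside a set of labels of probability $4m^2e^{-|I|/18}$, statement \eqref{eq:Z} has probability at least $1/2$ with respect to $Z$. Take the expectation over $Z$, and recall that $r=1/2$ on $B$. We obtain $D(f_{S_m,\gamma})\ge(c/m)|I|/24$.
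\end{proof}

{\it Continuation of the proof of Theorem \ref{thm:main}.}

\step{3}{Assertion {\rm(I)} for Gaussian kernels.}
We first bound $J_\gamma[Y^0]$. For $2\le j\le m^{0.66}$ consider
\[
g(x)=t\,G(x)\,x_2(x_2-x_1)(1-x_1)^n\prod_{l<j}(\theta_l-x_2).
\]
This function vanishes at the origin and at all atoms of $\mu_A$ except the $v_l^2$ with $l\ge j$, where it has the sign of $t$. Choose $t\ge0$ so that $\sum_{l\ge j}\mu_m\{v_l^2\}g(v_l^2)=\mu_m\{0\}$. The term $l=j$ shows that $t\le e^{Cj^3}$, whatever $n$ is. On $B$ we have $|g|\le t4^{-n}$, which is at most $\theta_j$ for a suitable $n\le Cj^3$.

By Lemma \ref{lem:V}(2), the residual of $g$ for the labels $Y^0$ has norm at most $C\theta_j^{1/2}$. By \eqref{eq:gauss}, $\|g\|_K\le\exp(Cj^3\log j)$. Taking $j=\lceil T^{3/10}\rceil$, we get
\begin{equation}\label{eq:JA}
J_\gamma[Y^0]\le C\exp(-T^{3/5}),\qquad 2\le T\le m^{1.3}.
\end{equation}

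Next let $y\in[0,1]^m$ be carried by $B$. The function $G_0=G\,x_1x_2(x_2-x_1)$ vanishes at the origin and at the atoms of $\mu_A$. It is bounded below on the support of $\mu_B$. The lower left corners of the cells of level $k$ form an $n_k\times n_k$ grid. Let $\bar y$ be the mean of the labels on each cell, taken to be $0$ on empty cells. Lagrange interpolation gives a polynomial $P(x_1,x_2)$, of degree less than $n_k$ in each variable, such that $g=PG_0$ equals $\bar y$ on the grid. It satisfies $|P|_1\le Cn_k^2(4/h_k)^{2n_k}$, so $\|g\|_K\le\exp(C_0n_k^{5/2})$ by \eqref{eq:gauss}.

Write $g-y=(g-\bar y)+(\bar y-y)$ on each cell. By \eqref{eq:gauss} and Lemma \ref{lem:V}(2), the residual has norm at most
\[
C\|g\|_Kh_{k+1}^{1/2}+Ch_{k+1}^{1/4}\le Ch_{k+1}^{1/4}.
\]
For large $T$ choose $k$ with $4C_0n_k^{5/2}\le T<4C_0n_{k+1}^{5/2}$. Then, for every $m$,
\begin{equation}\label{eq:JB}
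J_\gamma[y]\le C\exp(-n_{k+1}^{3/2}/2)+e^{-T/2}\le C\exp(-cT^{3/5}).
\end{equation}

Now put $f=f_{S_m,\gamma}$ and $N=\lceil\sqrt T\rceil$. If $T\le m^{1.3}$ and $m$ is large, then $N\le m^{0.66}$. Interpolate $f$ along the first axis at $u_1,\dots,u_N$. The Lagrange coefficients at $0$ have absolute values
\[
\prod_{l<i}(1-4^{l-i})^{-1}\prod_{i<l\le N}(4^{l-i}-1)^{-1}\le2 .
\]
The interpolation error at $0$ is at most $2^{-N(N+1)}\|\partial_1^Nf\|_\infty/N!$. By \eqref{eq:gauss} and \eqref{eq:trivial}, this is at most $C2^{-T}e^{T/2}$. So \eqref{eq:guide}, \eqref{eq:JA} and \eqref{eq:JB} give
\[
|f(0)|\le CN^{5/2}2^N\exp(-cT^{3/5})+C2^{-T}e^{T/2}.
\]
The right side tends to $0$ as $T\to\infty$. This proves (I).

\step{4}{Assertion {\rm(II)} for Gaussian kernels.}
Let $m=n_k^2$. Each cell of level $k$ has mass $\eps/2m$. Let $I$ be the set of indices $i$ such that $X_i$ is the only observation in its cell, and let $U_i$ be that cell. We have $\E|I|\ge\eps m/4$, and changing one input changes $|I|$ by at most $2$. By the bounded differences inequality, almost surely $|I|\ge\eps m/8$ for all large $k$.

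Let $y\in\{0,1\}^m$ be supported in $I$, and let $T\ge m^{1.3}$. Then $T^{3/5}\ge n_k^{1.56}$. By Lemma \ref{lem:V}(3) and \eqref{eq:JB},
\[
\max_{i\in I}|f_\gamma[y](X_i)-y_i|\le Cmh_k^{-d/2}\exp(-cn_k^{1.56})\to0 .
\]
Fix $i\in I$. For each other input in $B$, take a factor $x_1-a$ or $x_2-a$ that vanishes at that input and has modulus at least $h_k/2$ at $X_i$. Multiply $G_0$ by all these factors, and normalize the product to equal $1$ at $X_i$. The result vanishes at all other inputs. By \eqref{eq:gauss}, its norm is at most $\exp(Cn_k^{7/2})$.

A sum of such functions has residual zero for $y$. Hence $\|f_\gamma[y]\|_K\le m\exp(Cn_k^{7/2})$ for every $\gamma$. The cells have diameter at most $\exp(-n_k^6/2)$, so the oscillation of $f_\gamma[y]$ on a cell tends to $0$, uniformly in $y$ and $\gamma$. This proves (II).

\step{5}{Assertion {\rm(I)} for Sobolev kernels.}
Let $m^{-q}\le\gamma\le1/e$. The atoms used below have indices $O(\log m)$. Fix an integer $N>\tau$, and let $\ell_1,\dots,\ell_N$ be the Lagrange coefficients at $0$ for the nodes $4^{-1},\dots,4^{-N}$. The measure $\delta_0-\sum_l\ell_l\delta_{u_{i+l}}$ annihilates polynomials of degree less than $N$. So its Fourier transform is bounded by $C\min\{1,|4^{-i}\omega|^N\}$. Since $0<\tau<N$,
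\[
\int_{\R^d}\min\{1,|4^{-i}\omega|^{2N}\}\,|\omega|^{-2s}d\omega=C4^{-2i\tau}.
\]
Extend $f\in\Hh_K$ to $H^s(\R^d)$ and apply the Cauchy--Schwarz inequality. This gives $|f(0)-\sum_l\ell_lf(u_{i+l})|\le C4^{-i\tau}\|f\|_K$. Put $\eta=\gamma^{1/(1+2\tau)}$, and choose $4^{-i}$ comparable to $\eta$. By \eqref{eq:guide}, for every $y$ that vanishes at the atoms of $\mu_A$,
\begin{equation}\label{eq:pin}
|f_\gamma[y](0)|^2\le CT^3J_\gamma[y]/\eta .
\end{equation}

We apply \eqref{eq:pin} to the three terms of $Y=Y^0+\bar Y+\xi$, where $\bar Y_i=\frac121_B(X_i)$. For $Y^0$, place bumps as in \eqref{eq:bumps}, with $h=\theta_j$, at $v_j^1,v_j^2,v_j^3$. Their supports contain no other point of the support of $\mu_\Xx$. With coefficients of modulus at most $Cj^{3/2}$, we can make the residual equal to
\[
\mu_m\{0\}\big(\delta_{v_j^1}+\delta_{v_j^2}-\delta_{v_j^3}-\delta_0\big).
\]
The distribution function of this measure is bounded by $1$, and it vanishes unless $0\le a_1,a_2<\theta_j$. Thus $J_\gamma[Y^0]\le C\theta_j^2+Cj^3\gamma\theta_j^{-2\tau}$. Take the least $j$ with $\theta_j\le\gamma^{1/(2+2\tau)}$. Then $j\le C\sqrt T$ and $\theta_j\ge4^{-2j}\gamma^{1/(2+2\tau)}$, so
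\[
J_\gamma[Y^0]\le e^{C\sqrt T}\gamma^{1/(1+\tau)}.
\]
A fixed smooth function has residual zero for $\bar Y$, so $J_\gamma[\bar Y]\le C\gamma$. Since $1/(1+\tau)>1/(1+2\tau)$, inequality \eqref{eq:pin} gives $|f_\gamma[Y^0+\bar Y](0)|<1/4$ for $m^{-q}\le\gamma\le\gamma_0$. Here $\gamma_0$ does not depend on $q$.

It remains to treat the noise $\xi$. Let $y$ be carried by $B$, with $\|y\|_2\le1$. We claim that
\begin{equation}\label{eq:unit}
J_\gamma[y]\le Cm^{-c}\eta .
\end{equation}
If $\eta\ge m^{-3/4}$, this follows from \eqref{eq:trivial}. Otherwise put $h=m^{1/4}\eta\le m^{-1/d}$. Choose a maximal $h$-separated set $\{z_l\}$ of inputs in $B$. Divide the indices of the inputs in $B$ into groups $H_l$ according to the nearest $z_l$. By the Chernoff bound, almost surely for all large $m$, no ball of radius $m^{-1/d}$ contains more than $\log^2m$ inputs from $B$. So $|H_l|\le\log^2m$.

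Let $g=\sum_lc_l\psi((\cdot-z_l)/h)$, with $c_l$ chosen so that $\sum_{i\in H_l}(g(X_i)-y_i)=0$. Since $\psi\ge0$ and $z_l$ is an input,
\[
|c_l|\le\sum_{i\in H_l}|g(X_i)|\le\sum_{i\in H_l}|y_i| .
\]
By Lemma \ref{lem:V}(2), the residual has norm at most $C\sqrt h\,\|y\|_1/m\le C\sqrt{h/m}$. With \eqref{eq:bumps}, we get
\[
J_\gamma[y]\le Ch/m+C\gamma h^{-2\tau}\log^2m=C\eta\,(m^{-3/4}+m^{-\tau/2}\log^2m).
\]
This proves \eqref{eq:unit}.

By \eqref{eq:pin} and \eqref{eq:unit}, for large $m$ the linear form $y\mapsto f_\gamma[y](0)$ has Euclidean norm at most $m^{-c}$ on vectors carried by $B$. Given the inputs, the nonzero $\xi_i$ are independent and uniform on $\{\pm\frac12\}$. For fixed $\gamma$, Hoeffding's inequality gives $|f_\gamma[\xi](0)|\le1/8$ outside an event of probability $2\exp(-m^{2c}/32)$. Moreover,
\[
\|\partial_\gamma f_\gamma[\xi]\|_K=\|(A_m^*A_m+\gamma)^{-1}f_\gamma[\xi]\|_K\le\gamma^{-3/2}\le m^{3q/2}.
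\]
Take a union bound over a grid of $Cm^{3q/2}$ values of $\gamma$. Almost surely for all large $m$, we obtain $|f_\gamma[\xi](0)|\le1/4$ on all of $[m^{-q},\gamma_0]$. This proves (I).

\step{6}{Assertion {\rm(II)} for Sobolev kernels.}
Let $|f|_{s,\Delta}$ be the top order Sobolev--Slobodeckij seminorm on a cube $\Delta$. It vanishes exactly on the polynomials of degree less than $\lceil s\rceil$. Fix points $z_1,\dots,z_n$ in the open unit cube $\Delta_0$ at which no nonzero such polynomial vanishes simultaneously. Let $0<\beta<\min\{1,\tau\}$. The Bramble--Hilbert lemma and the Sobolev embedding give
\begin{equation}\label{eq:BH}
c\|f\|_{C^\beta(\Delta_0)}\le\|f\|_{H^s(\Delta_0)}\le C\big(|f|_{s,\Delta_0}+\max_l|f(z_l')|\big)
\end{equation}
for $z_l'=z_l$. By H\"older continuity, this remains true whenever $|z_l'-z_l|\le b$, for some $b>0$. We take $b$ so small that the balls of radius $3b$ about the $z_l$ are disjoint and lie in $\Delta_0$.

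Divide $B$ into cubes of side $\rho=1/(4\lceil m^{1/d}\rceil)$. Call a cube \emph{good} if, after rescaling to $\Delta_0$, it contains exactly $n$ inputs, one within distance $b$ of each $z_l$. For large $m$, each cube is good with probability at least $c$. Let $I$ be the set of indices of the inputs in good cubes. By the bounded differences inequality, almost surely $|I|\ge cm$ for all large $m$. Each $X_i$ with $i\in I$ is at distance at least $2b\rho$ from all other inputs.

Let $y\in\{0,1\}^m$ be supported in $I$, and put $f=f_\gamma[y]$. Bumps as in \eqref{eq:bumps}, with $h=b\rho$, fit $y$ exactly. Hence
\[
\gamma\|f\|_K^2\le J_\gamma[y]\le C\gamma\rho^{-2\tau}|I| .
\]
If $q$ is large and $\gamma\le m^{-q}$, then Lemma \ref{lem:V}(3) gives
\[
|f(X_i)-y_i|\le Cm\rho^{-d/2}J_\gamma[y]^{1/2}\le1/m,\qquad i\in I.
\]
Let $U_i$ be the ball of radius $t\rho$ about $X_i$, where $0<t<b$, and let $\Delta(i)$ be the cube containing $X_i$. We rescale \eqref{eq:BH}, and use $\sum_\Delta|f|_{s,\Delta}^2\le C\|f\|_K^2$ with the Cauchy--Schwarz inequality. This gives
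\[
\sum_{i\in I}\sup_{U_i}|f-y_i|\le1+Ct^\beta\sum_{i\in I}\big(1+\rho^\tau|f|_{s,\Delta(i)}\big)\le1+Ct^\beta|I| .
\]
A small fixed $t$ yields (II). The proof of Theorem \ref{thm:main} is complete.
\end{proof}

\begin{remark}[Comparison with earlier results]\label{rem:VI}
Theorem \ref{thm:smooth} shows that, in dimension at least two, the hypothesis $r\in\Hh_K$ of \cite[Theorem 3.3]{Le2026} cannot simply be dropped for any smooth universal kernel. This is so even if the conclusion is weakened to convergence in measure. The estimator \eqref{eq:est} is also a kernel maximum moment estimator in which the input is its own instrument; see \cite{ZISM,OR2025}. The consistency results known to us in that literature likewise place the solution in the hypothesis class.

The idea behind (II), that fitting the noise in fixed dimension causes inconsistency, is due in the case of Laplace and Sobolev kernel interpolation to Rakhlin and Zhai \cite{RZ2019} and Buchholz \cite{Buchholz2022}; see also \cite{HHLS2023}. Least squares escapes this by regularizing. Assertion (I) shows that the $V$-matrix estimator has no such escape.
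\end{remark}

\begin{remark}[Scope]\label{rem:scope}
The proof of Theorem \ref{thm:main} applies unchanged if the estimator is afterwards truncated to $[0,1]$. The results of this section concern the unconstrained problem \eqref{eq:est} with a fixed kernel. We do not treat dimension one, or a kernel width that varies with $m$.
\end{remark}

\section{The smoothness needed for consistency}\label{sec:threshold}

The distributions of Section \ref{sec:fail} have atoms, and their conditional expectations are discontinuous. For admissible parameters, neither feature is needed. Put
\[
\alpha^*=\begin{cases}s(d-1)/(s+d)&\text{if $K$ is Sobolev of order $s$,}\\ d-1&\text{if $K$ is Gaussian.}\end{cases}
\]

\begin{theorem}\label{thm:threshold}
Let $\Xx=[0,1]^d$ with $d\ge2$, and let $K$ be a Gaussian or Sobolev kernel.
\begin{enumerate}
\item Suppose that $\mu_\Xx$ has a density between two positive constants and that $r\in H^{\alpha^*}$. Then $D(f_{S_m,\gamma_m})\to0$ in probability for all admissible $\gamma_m$.
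\item There are $c>0$ and a distribution on $\Xx\times\{0,1\}$ with the following properties. The marginal $\mu_\Xx$ has a density $p$ with $|p-1|\le0.01$. Both $p$ and $r$ belong to $C^\alpha\cap H^\alpha$ for every $0<\alpha<\alpha^*$. For all admissible $\gamma_m$, with probability tending to one,
\[
D(f_{S_m,\gamma_m})\ge c\qquad\text{and}\qquad\err(f_{S_m,\gamma_m})\ge\err(r)+c .
\]
This remains true if \eqref{eq:est} is minimized under the constraints $0\le f(X_i)\le1$.
\end{enumerate}
\end{theorem}

For small $\gamma$ define $M>1$ and $\kappa$ by
\[
\sqrt\gamma=M^{-s-d},\ \ \kappa=\frac{s+d}{s+1}\ \ \text{(Sobolev)};\qquad\sqrt\gamma=M^{-M},\ \ \kappa=1\ \ \text{(Gaussian)}.
\]
Put $L=M^\kappa$. In both cases $1\le\kappa<d$, $L^{1+\alpha^*}=M^d$ and $\sqrt\gamma=o(M^{-d})$. Let $\Pp_n$ be the space of polynomials of total degree at most $n$. We use the Jackson estimate \cite{CQ1982}
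\begin{equation}\label{eq:jackson}
\operatorname{dist}_{L^2}(v,\Pp_n)\le C_\alpha n^{-\alpha}\|v\|_{H^\alpha},\qquad\alpha\ge0,\ n\ge1 .
\end{equation}
Put $w(x)=\prod_lx_l(1-x_l)$, and put $E_\omega(x)=\cos(2\pi\omega\cdot x)$ for $\omega\in\Z^d$. Fix a nonnegative $\chi\in C_c^\infty((0,1)^d)$ with $\int\chi=1$.

\begin{lemma}\label{lem:approx}
Suppose that $\mu_\Xx$ has a density between two positive constants. There are $c_1\le1\le C_1$ and $C$, depending only on these constants and on $K,Q,\chi$, such that the following hold as $M\to\infty$.
\begin{enumerate}
\item Let $K$ be Gaussian. If $v\in\Pp_{M/4}$ and $\|v\|_{L^2}\le1$, or if $v=E_\omega$ and $|\omega|_\infty\le c_1M$, then some $g\in\Hh_K$ satisfies $\|g-v\|_\infty+\sqrt\gamma\|g\|_K\le3e^{-M}$.
\item Fix $\theta>0$. Uniformly over $f\in\Hh_K$ with $\Phi_\gamma(f)\le\theta M^{-d}$,
\[
\|w(f-r)\|_{L^2}\le C\theta+o(1).
\]
\item Uniformly over the same $f$, and over all $\omega$ whose first coordinate has modulus at least $C_1L$,
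\[
\Big|\int\chi fE_\omega\,dx\Big|\le(C\theta+o(1))LM^{-d}.
\]
\end{enumerate}
\end{lemma}

This lemma is proved in Appendix \ref{sec:app}.

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
(1) By Lemmas \ref{lem:transfer} and \ref{lem:approx}(2), it suffices to show that $\inf\Phi_\gamma=o(M^{-d})$. Note that $\|\varphi\|_{H^1}\le\|\varphi\|_\mix$.

Let $K$ be Gaussian, and let $P$ be the projection of $r$ onto $\Pp_{M/4}$ in $L^2(\mu_\Xx)$. By \eqref{eq:jackson} and the density of polynomials in $H^{d-1}$, we have $\|P-r\|_{L^2}=o(M^{1-d})$. Orthogonality and \eqref{eq:jackson} give
\[
\Big|\int\varphi(P-r)\,d\mu_\Xx\Big|\le CM^{-1}\|\varphi\|_{H^1}\|P-r\|_{L^2}.
\]
So $\|(P-r)\mu_\Xx\|_V=o(M^{-d})$ by Lemma \ref{lem:V}(1). It remains to approximate $P$ by Lemma \ref{lem:approx}(1).

Let $K$ be Sobolev. For $0<\alpha<s$, extension and mollification at scale $1/L$ give
\[
\mathcal E(v)\coloneqq\min_{g\in\Hh_K}\big(\|g-v\|_{L^2(\mu_\Xx)}^2+L^{-2s}\|g\|_K^2\big)^{1/2}\le CL^{-\alpha}\|v\|_{H^\alpha}.
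\]
For fixed $v\in H^\alpha$, the density of smooth functions improves this to $o(L^{-\alpha})$. Both $1$ and $\alpha^*$ are less than $s$. Let $g$ and $\varphi_L$ be the minimizers for $r$ and $\varphi$. By the Euler equation for $g$,
\[
\int\varphi(r-g)\,d\mu_\Xx=\int(\varphi-\varphi_L)(r-g)\,d\mu_\Xx+L^{-2s}\langle\varphi_L,g\rangle_K\le\mathcal E(\varphi)\mathcal E(r).
\]
Hence $\|(g-r)\mu_\Xx\|_V\le CL^{-1}\mathcal E(r)$. Also $\sqrt\gamma\|g\|_K=L^{-s-1}\|g\|_K\le L^{-1}\mathcal E(r)$. Thus $\Phi_\gamma(g)=o(L^{-1-\alpha^*})=o(M^{-d})$.

(2) We choose $p$ so that a slow oscillation along the diagonal, once multiplied by $p$, imitates a fast oscillation along the first axis.

\step{1}{The distribution.}
Let $\Lambda$ be a large power of $4$, and put $t=1/\Lambda$. Until $\Lambda$ is fixed, the constants $C,c$ do not depend on it, and $M$ is large in terms of $\Lambda$. Put
\begin{gather*}
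N_j=4^j,\qquad L_j=2\Lambda4^{\lfloor\kappa j\rfloor},\qquad a_j=\Lambda^{2d}L_jN_j^{-d},\\
\omega_j=N_j(1,\dots,1),\qquad\zeta_j=L_je_1 .
\end{gather*}
Since $\kappa<d$, we have $\sum_{j\ge k}a_j\le Ca_k$. Choose $j_0$ with $\sum_{j\ge j_0}a_j\le\Lambda^{-2d}$. From now on all indices are at least $j_0$. Define
\[
p=1+2\sum_ja_jE_{\zeta_j+\omega_j},\qquad r=\frac12+t\Big(0.03+\sum_ja_jE_{\zeta_j}\Big).
\]
Then $\int p=1$, $|p-1|\le0.01$ and $0.02t\le r-\frac12\le0.04t$. The sequence $a_jL_j^{\alpha^*}$ is bounded, so both series converge absolutely in $C^\alpha\cap H^\alpha$ for $\alpha<\alpha^*$.

\step{2}{A wrong solution with a small value of $\Phi_\gamma$.}
The product formula for cosines gives
\begin{align}
pE_{\omega_j}&=E_{\omega_j}+\sum_ka_k\big(E_{\zeta_k+\omega_k+\omega_j}+E_{\zeta_k+\omega_k-\omega_j}\big),\label{eq:p1}\\
pE_{\zeta_j}&=E_{\zeta_j}+\sum_ka_k\big(E_{\zeta_k+\omega_k+\zeta_j}+E_{\zeta_k+\omega_k-\zeta_j}\big).\label{eq:p2}
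\end{align}
We have $L_{k+1}\ge4L_k$ and $N_k\le L_k/8$, and $L_k/N_j$ is an odd power of $2$. Therefore, apart from the term $a_jE_{\zeta_j}$, all coordinates of every frequency in \eqref{eq:p1} have modulus at least $N_j/4$. Apart from the term $a_jE_{\omega_j}$, the first coordinate of every frequency in \eqref{eq:p2} has modulus at least $L_j/2$.

For $n\in\Z^d$, direct integration gives $\|E_n\,dx\|_V\le\prod_l\min\{1,1/|n_l|\}$. So
\begin{align*}
\|(pE_{\omega_j}-a_jE_{\zeta_j})\,dx\|_V&\le CN_j^{-d},\\
\|(p-1)a_jE_{\zeta_j}\,dx\|_V&\le a_j^2N_j^{-d}+4a_j\Lambda^{-2d}/L_j\le5N_j^{-d}.
\end{align*}
It follows that
\begin{equation}\label{eq:alias}
\|(E_{\omega_j}-a_jE_{\zeta_j})\mu_\Xx\|_V\le CN_j^{-d},\qquad\|a_jE_{\zeta_j}\mu_\Xx\|_V\le C\Lambda^{2d}N_j^{-d}.
\end{equation}
Assume that $\Lambda\ge2/c_1$, and put
\[
g=\frac12+t\Big(0.03+\sum_{N_j\le M/\Lambda^2}a_jE_{\zeta_j}+\sum_{M/\Lambda^2<N_j\le c_1M}E_{\omega_j}\Big).
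\]
By \eqref{eq:alias}, $\|(g-r)\mu_\Xx\|_V\le Ct\Lambda^{2d}M^{-d}$. The second sum has $O(\log\Lambda)$ terms, so $\frac14\le g\le\frac34$ for large $\Lambda$.

In the Sobolev case, $a_jL_j^s\le C\Lambda^{2d+s+1}N_j^s$. Since $s>1$, this gives $\|g\|_K\le Ct\Lambda^{2d}M^s$. In the Gaussian case, all frequencies of $g$ satisfy $|\omega|_\infty\le c_1M$, and we replace $g$ by the approximation from Lemma \ref{lem:approx}(1). In either case we get a $[0,1]$-valued $g\in\Hh_K$ with $\Phi_\gamma(g)\le Ct\Lambda^{2d}M^{-d}$. By Lemma \ref{lem:transfer}, with probability tending to one the estimator $f$, constrained or not, satisfies
\begin{equation}\label{eq:phi}
\Phi_\gamma(f)\le\theta M^{-d},\qquad\theta=Ct\Lambda^{2d}.
\end{equation}

\step{3}{Every function that satisfies \eqref{eq:phi} is far from $r$.}
Let $k$ be the least index with $L_k\ge2C_1L$. Then $L_k\le CL$, so $N_k^{-d}\ge c\Lambda^{d/\kappa}M^{-d}\ge c\Lambda M^{-d}$. Therefore $\theta LM^{-d}\le Cta_k/\Lambda$. Since $\|\chi E_{\zeta_k}\|_\mix\le CL$, Lemma \ref{lem:V}(1) gives
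\begin{equation}\label{eq:test}
\Big|\int\chi(f-r)\,pE_{\zeta_k}\,dx\Big|\le Cta_k/\Lambda .
\end{equation}
Suppose that the first coordinate of $\omega$ has modulus at least $L_k/2$. By Lemma \ref{lem:approx}(3), $|\int\chi fE_\omega|\le Cta_k/\Lambda$. The Fourier transform of $\chi$ decays faster than any power, so
\[
\Big|\int\chi rE_\omega\Big|\le t\sum_{j\ge k}a_j+o(ta_k)\le Cta_k,\qquad\int\chi rE_{\zeta_k}=\big(\tfrac12+o(1)\big)ta_k .
\]
Insert \eqref{eq:p2} into \eqref{eq:test}. Use these three estimates and $\sum_ja_j\le1/\Lambda$, and divide by $a_k$. We obtain
\[
\Big|\int\chi(f-r)E_{\omega_k}\,dx-\frac t2\Big|\le\frac{Ct}\Lambda .
\]
Now fix $\Lambda$ with $C/\Lambda\le1/6$. Then $\int\chi|f-r|\,dx\ge t/3$.

By \eqref{eq:phi} and Lemma \ref{lem:V}(1), $\int\chi(f-r)\,d\mu_\Xx\to0$. So the negative part of $f-r$ satisfies $\int\chi(f-r)_-\,d\mu_\Xx\ge0.16t$ for large $M$. For the set $F=\{f-r\le-0.1t\}$, it follows that $\int_F\chi|f-r|\,d\mu_\Xx\ge0.05t$. Since $\chi\le Cw$, Lemma \ref{lem:approx}(2) bounds $\|\chi(f-r)\|_{L^2}$. The Cauchy--Schwarz inequality then gives $\mu_\Xx(F)\ge c$. On $F$ we have $f\le\frac12-0.06t$ and $r\ge\frac12+0.02t$. Both inequalities in (2) follow.
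\end{proof}

\begin{remark}[Comparison with regularization theory]\label{rem:other}
Natterer \cite{Natterer1984} showed that Tikhonov regularization tolerates a penalty that is infinite at the solution, provided that the misfit is equivalent to a norm in the Hilbert scale of the penalty; see also \cite{HM2018}. Theorem \ref{thm:matched} rests on the same interpolation idea. For Sobolev penalties the equivalence fails, because $\|\cdot\|_V$ behaves like the $H^{-1}$-norm at frequencies along an axis and like the $H^{-d}$-norm along the diagonal. The exponent $\alpha^*$ measures this gap. Seidman \cite{Seidman1980} gave the classical examples of divergence for least squares solutions of ill-posed equations on growing subspaces.
\end{remark}

\appendix
\section{Proof of Lemma \ref{lem:approx}}\label{sec:app}

We recall three classical inequalities for a polynomial $u$ of degree at most $n$ on $[0,1]$:
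\begin{gather*}
\int_0^1x(1-x)(u')^2dx\le n(n+1)\int_0^1u^2dx,\\
\|u\|_\infty\le(n+1)\|u\|_{L^2},\qquad\|u'\|_\infty\le2n^2\|u\|_\infty .
\end{gather*}
The first two follow from the Legendre expansion, and the third is Markov's inequality \cite[Chapter 4]{DL1993}. Applied to $x(1-x)u$, the third gives $\|u\|_\infty\le Cn^2\|x(1-x)u\|_\infty$. Using these in each variable, we get for $P\in\Pp_n$, $n\ge1$,
\begin{equation}\label{eq:bern}
\|wP\|_\mix\le Cn^d\|P\|_{L^2},\qquad\|P\|_\infty\le Cn^{3d}\|wP\|_{L^2}.
\end{equation}
The Legendre expansion also gives $|P|_1\le C^n\|P\|_{L^2}$.

\begin{proof}[Proof of Lemma \ref{lem:approx}]
(1) Let $P_0$ be the Taylor polynomial of $1/G$ of degree $\lfloor M/4\rfloor$. Then $|P_0|_1\le C$ and $\|1-P_0G\|_\infty\le M^{-cM}$. For $v\in\Pp_{M/4}$ put $g=vP_0G$. By \eqref{eq:gauss}, for large $M$,
\[
\|g-v\|_\infty+\sqrt\gamma\|g\|_K\le C^M\big(M^{-cM}+M^{-M}M^{M/4}\big)\|v\|_{L^2}\le e^{-M}\|v\|_{L^2}.
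\]
If $|\omega|_\infty\le c_1M$ with $c_1$ small, then $E_\omega$ differs from its Taylor polynomial of degree $\lfloor M/4\rfloor$ by at most $(8\pi edc_1)^{M/4}\le e^{-M}$. This gives the second case.

(2) In the Sobolev case the hypothesis gives $\|f\|_K\le\theta M^s$. In the Gaussian case it gives $\|f\|_K\le\theta M^M$. By \eqref{eq:gauss}, the Taylor polynomial $P$ of $f$ of degree $\lceil3M\rceil-1$ then satisfies
\begin{equation}\label{eq:taylor}
\|f-P\|_\infty\le\theta C^MM^M/\sqrt{\lceil3M\rceil!}\le e^{-M}.
\end{equation}
Let $\Pi$ be the projection onto $\Pp_{4M}$ in $L^2(\mu_\Xx)$. By \eqref{eq:jackson} or \eqref{eq:taylor}, we have $\|(1-\Pi)(wf)\|_{L^2}\le C\theta+o(1)$. Also $\|(1-\Pi)(wr)\|_{L^2}\to0$. For $u=\Pi(w(f-r))$, Lemma \ref{lem:V}(1) and \eqref{eq:bern} give
\[
\int u^2d\mu_\Xx=\int wu\,(f-r)\,d\mu_\Xx\le C\|wu\|_\mix\,\theta M^{-d}\le C\theta\|u\|_{L^2}.
\]
So $\|u\|_{L^2}\le C\theta$, which proves (2).

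(3) In the Sobolev case, $\chi f$ extends to a periodic $H^s$-function. Its Fourier coefficient at $\omega$ is at most
\[
C|\omega|^{-s}\|f\|_K\le C\theta L^{-s}M^s=C\theta LM^{-d}.
\]
In the Gaussian case, \eqref{eq:taylor} allows us to replace $f$ by $P$. By (2) and \eqref{eq:bern}, $\|P\|_\infty=O(M^{3d})$. Substitute $x_1=(1-\cos\phi)/2$. Then
\[
P=\sum_{k\le3M}b_k(x_2,\dots,x_d)\cos k\phi,\qquad|b_k|\le2\|P\|_\infty .
\]
Let $\ell$ be the first coordinate of $\omega$. The integral in $x_1$ becomes a sum of $O(M)$ oscillatory integrals in $\phi$, with amplitude $\frac12\chi\sin\phi$ and phases $\pi\ell(1-\cos\phi)\pm k\phi$. On the support of $\chi$ we have $\sin\phi\ge c$. So, if $|\ell|\ge C_1M$ and $C_1$ is large, the first derivative of each phase has modulus at least $c|\ell|$. The higher derivatives are $O(|\ell|)$. Repeated integration by parts bounds each integral by $C_N|\ell|^{-N}$, for every $N$. Hence $\int\chi PE_\omega\,dx$ decays faster than any power of $M$, which proves (3).
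\end{proof}

\end{document}
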